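# Second-order optimal confidence bands for distribution functions via random Steklov and interpolation operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov's band for a distribution function $F$ has half-length $(k_\alpha+o(1))/\sqrt n$, and smoothness of $F$ does not change the constant $k_\alpha$. We determine the order of the next term. Consider the distribution functions whose $r$th modulus of smoothness is at most $Ah^\beta$, where $1<\beta\le r$, and whose density lies between $1/D$ and $D$ on $[0,1]$. If $A$ and $D$ are large enough, the shortest band of constant length for this class has half-length $(k_\alpha-g_n)/\sqrt n$, with $g_n$ of exact order $n^{-1/(4\beta-2)}$. For $r=2$, a random Steklov operator attains this order. Moreover, the smoothness does not have to be assumed. Given $r$ and $D$, we construct one band that is valid for every distribution function and is never longer than the Dvoretzky–Kiefer–Wolfowitz band. On each of the above classes, it attains the optimal order of reduction with probability at least $1-1/n$, for large $n$.

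*Mathematics subject classification:* Primary: 62G15, 62C20; secondary: 62G30, 60J65, 41A25.

*Key words and phrases:* confidence band, distribution function, second-order minimaxity, adaptation, random Steklov operator, modulus of smoothness, Brownian bridge.

## 1. Introduction

Let $\hat F_n$ be the empirical distribution function of a sample $X_1,\dots,X_n$ from $F$. The classical asymptotic confidence band for $F$ is $\hat F_n\pm k_\alpha/\sqrt n$, where $k_\alpha$ is the $(1-\alpha)$-quantile of Kolmogorov's law. Dvoretzky, Kiefer and Wolfowitz [9] proved that $\hat F_n$ is asymptotically minimax (see also Millar [18]). Their inequality, with the constant of Massart [17], gives the DKW band
$$\hat F_n\pm \bar k_\alpha/\sqrt n,\qquad \bar k_\alpha=\sqrt{\tfrac12\log(2/\alpha)}>k_\alpha,$$
which is valid for all $F$ and $n$.

Under quadratic loss, the advantage of smoothing $\hat F_n$ is well understood. The relative gain has the order of the bandwidth (Azzalini [5], Reiss [20], Falk [10]), and there is a second-order minimax theory (Golubev and Levit [12]). For bands, the results known to us show only that smoothing does little harm. The smooth band of Wang et al. [23] keeps the constant $k_\alpha$. Adell, Alcalá and Sangüesa [1] add to the DKW half-length a bias term given by the second modulus of $F$, and conclude that their random Steklov operator and $\hat F_n$ behave alike.

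This paper answers two questions suggested by that comparison. How much shorter can a band be when $F$ is smooth? Must the smoothness be assumed in order to obtain the reduction? For smoothness of order $\beta>1$, and a density bounded away from zero and infinity on a given interval, the best relative reduction has the order
$$\gamma_n=n^{-1/(4\beta-2)}.$$
For $\beta=2$ this is $n^{-1/6}$, compared with $n^{-1/3}$ under quadratic loss. The reduction can be obtained by a band whose coverage requires no assumption on $F$.

In Section 2, we introduce the operators. Section 3 studies a Brownian bridge that comes close to the boundary of a band. Smoothing at scale $h$ removes short excursions from the band and raises the coverage by a multiple of $\sqrt h$. A bias of size $d\ge\sqrt h$ on a single cell lowers it by only $O(d^3)$. Thus coverage depends on an average of the local biases, and such an average can be estimated.

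In Section 4, we give two bands. The first is centered at the random Steklov operator and uses a known bound for the second modulus. The second, in Theorem 4.2, is valid for every distribution function and adapts to all $1<\beta\le r$, where $r$ is chosen in advance. Section 5 contains the matching lower bound, which holds for all estimators and loses no logarithmic factor. Examples are given in Section 6, and the two longer proofs are in the Appendix.

Our results concern orders of magnitude for large $n$. We do not identify the best constant in front of $\gamma_n$, and the constants in the bands are not computed. Earlier work is compared with ours after the corresponding statements.

## 2. Steklov and interpolation operators

Throughout, $0<\alpha<1$, an integer $r\ge2$, and $D>1$ are fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these parameters and may change from line to line. We write $\|g\|_I=\sup_I|g|$, omitting $I$ when it is the whole domain, and $\operatorname{osc}(g,I)=\sup_Ig-\inf_Ig$. Set
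$$\Delta_h^rg(x)=\sum_{k=0}^r(-1)^{r-k}\binom rk g(x+kh),$$
$$\omega_r(g,I;h)=\sup\{|\Delta^r_tg(x)|:\ 0\le t\le h,\ [x,x+rt]\subseteq I\},$$
and $\omega_r(g;h)=\omega_r(g,\mathbb R;h)$. We consider the condition
$$\frac1D\le\frac{F(y)-F(x)}{y-x}\le D,\qquad 0\le x<y\le1. \tag{1}$$
For $1<\beta\le r$ and $A>0$, let $\Sigma(\beta,A,D)$ be the set of distribution functions on $\mathbb R$ that satisfy (1) and $\omega_r(F;h)\le Ah^\beta$ for all $h>0$.

The Steklov operator of first order is $L_hg(x)=(2h)^{-1}\int_{x-h}^{x+h}g(y)\,dy$. It satisfies (cf. [1])
$$\|L_hg\|\le\|g\|,\qquad \|L_hg-g\|\le\tfrac12\,\omega_2(g;h). \tag{2}$$

Let $M\ge r$ be a power of two. Constants denoted by $C_M$ may also depend on $M$. The *cells* of level $j$ are the intervals $((i-1)2^{-j},i2^{-j}]$, $1\le i\le 2^j$, and $F(I)$ denotes the mass of a cell $I$. For $2^j\ge M$, the *blocks* of level $j$ are the consecutive closed intervals of length $M2^{-j}$ that cover $[0,1]$.

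Let $\Pi_jg$ be the piecewise linear interpolant of $g$ on the grid $2^{-j}\mathbb Z\cap[0,1]$. On each block, let $Q_jg$ be the polynomial of degree less than $r$ that interpolates $g$ at $r$ equally spaced points, including the endpoints. Define
$$T_jg=\Pi_jg+(Q_jg-\Pi_jQ_jg)\ \text{ on }[0,1],\qquad T_jg=g\ \text{ elsewhere}. \tag{3}$$
Thus $T_j$ is linear interpolation with a curvature correction computed on a larger scale. For $r=2$, the correction vanishes.

**Proposition 2.1.** *Let $V$ be a block of level $j$.*

*(a) For any bounded $g$,*
$$\|T_jg\|_V\le\max_{x\in V\cap2^{-j}\mathbb Z}|g(x)|+CM^{-2}\operatorname{osc}(g,V).$$

*(b) Let $J\ge j$, and let $F$ be a distribution function giving mass at most $6D2^{-J}$ to each cell of level $J$. Then*
$$\|T_jF-F\|_V\le C_M\Big(\sum_{l=j}^Je_l(V)+2^{-J}\Big),$$
*where $e_l(V)=\max\{|\Delta^r_{2^{-l}}F(x)|:\ x\in2^{-l}\mathbb Z,\ [x,x+r2^{-l}]\subseteq V\}$.*

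*Proof.* Put $h=2^{-j}$. Since $Q_j$ is bounded and preserves constants, Markov's inequality for polynomials gives $\|(Q_jg)''\|_V\le C(Mh)^{-2}\operatorname{osc}(g,V)$. Also, $\|Q_jg-\Pi_jQ_jg\|_V\le h^2\|(Q_jg)''\|_V/8$. This shows (a).

For (b), we use an elementary fact. If the $r$th differences of a function on $N$ consecutive grid points are bounded by $e$, then at these points the function is within $C_Ne$ of a polynomial of degree less than $r$. To see this, subtract the interpolant at the first $r$ points and solve the recurrence. Let $P$ be such a polynomial for $F$ on $V\cap2^{-j}\mathbb Z$.

Fix $x\in V$. For $j\le l\le J$, let $P_l$ interpolate $F$ at $r$ consecutive points of $V\cap2^{-l}\mathbb Z$ whose convex hull contains $x$. Then $|P_j(x)-P(x)|\le C_Me_j(V)$. The nodes of $P_{l-1}$ and $P_l$ lie among at most $3r$ consecutive points of $V\cap 2^{-l}\mathbb Z$, so $|P_l(x)-P_{l-1}(x)|\le Ce_l(V)$. The assumption on the masses gives $|F(x)-P_J(x)|\le C2^{-J}$.

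Adding these inequalities bounds $\|F-P\|_V$. Since $T_jP=P$ on $V$, part (a) yields $\|T_jF-F\|_V\le C\|F-P\|_V$. ∎

## 3. The Brownian bridge near the boundary of a band

Let $\mathbb B$ be a standard Brownian bridge and $K(\lambda)=P(\|\mathbb B\|\le\lambda)$, so that $K(k_\alpha)=1-\alpha$. The derivative $K'$ is continuous and positive on $(0,\infty)$. In this section,
$$\lambda\in\Lambda:=[k_\alpha/2,\,2k_\alpha],$$
and all constants are uniform in $\lambda$.

By the theorem of Komlós, Major and Tusnády [13], for any $F$ and $n\ge2$ the sample and $\mathbb B$ can be defined on one probability space so that
$$P\Big(\big\|\sqrt n(\hat F_n-F)-\mathbb B\circ F\big\|>\frac{C\log n}{\sqrt n}\Big)\le\frac1n. \tag{4}$$

It is classical that observing Brownian motion on a grid of mesh $h$ lowers its maximum by an amount of order $\sqrt h$ (Siegmund [22], Asmussen et al. [4]). We need versions of this fact that are localized in time.

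Let $\phi(s)=-2+4(1-24D^2|s-\frac12|)_+$ for $0\le s\le1$. For $a<b$ and $p=b-a$, let $E(a,b)$ be the event
$$|\mathbb B|<\lambda\ \text{ outside }(a,b),\qquad \sup_{0\le s\le1}\Big|\frac{\mathbb B(a+ps)-\lambda}{\sqrt p}-\phi(s)\Big|<1 .$$
On this event, the bridge leaves $[-\lambda,\lambda]$ during $(a,b)$ and at no other time. Hence the events corresponding to disjoint intervals are disjoint from each other and from $\{\|\mathbb B\|\le\lambda\}$.

**Lemma 3.1.** *If $[a,b]\subseteq[\frac1{24D},1-\frac1{24D}]$ and $p\le k_\alpha^2/36$, then $P(E(a,b))\ge cp^{3/2}$.*

*Proof.* Let $q_t$ be the density at time $t$ of Brownian motion started at $0$ and killed on leaving $(-\lambda,\lambda)$. Put $z=e^{-\pi^2t/(2\lambda^2)}$. The eigenfunction expansion and Jacobi's product formula for $\vartheta_2$ give
$$q_t(x)=\frac1\lambda\sum_{k\ge0}z^{(k+1/2)^2}\cos\frac{(2k+1)\pi x}{2\lambda}\ \ge\ \frac{z^{1/4}}{\lambda}\cos\frac{\pi x}{2\lambda}\prod_{k\ge1}(1-z^{2k})^3 .$$
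Therefore $q_t(x)\ge c(\lambda-x)$ for $0\le x\le\lambda$ and $1/(24D)\le t\le1$. By the Markov property,
$$P(E(a,b))=\iint q_a(x)\,p^{-1/2}e^{-(y-x)^2/(2p)}\,q_{1-b}(y)\,H(x,y)\,dx\,dy,$$
where $H(x,y)$ is the probability of the second condition in $E(a,b)$, given $\mathbb B(a)=x$ and $\mathbb B(b)=y$.

Restrict $x$ and $y$ to $[\lambda-\frac52\sqrt p,\lambda-\frac32\sqrt p]$. On this square, $H(x,y)\ge P(\|\mathbb B-\phi-2\|<\frac12)>0$, so the integrand is at least $c\sqrt p$. The square has area $p$. ∎

We call a subset of an interval *$\ell$-dense* if it meets every closed subinterval of length $\ell$.

**Lemma 3.2.** *Let $Y$ be a Brownian bridge of duration $t\le1$ from $y\in\mathbb R$ to $\lambda$, and let $G$ be a closed $\ell$-dense subset of $[0,t]$. Then*
$$P(Y\ge0\text{ on }G)\le C(y_++\sqrt\ell)/t.$$

*Proof.* By monotonicity we may take $y\ge0$. We may also assume $\sqrt\ell\le t/4$, since otherwise the bound is trivial. Write
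$$Y(s)=(1-s/t)\,Z\Big(\frac{st}{t-s}\Big),$$
where $Z$ is Brownian motion started at $y$ with drift $\mu=\lambda/t$. Choose a point of $G$ in each interval $[(2i-1)\ell,2i\ell]$, $1\le i\le N=\lfloor t/(4\ell)\rfloor$. These points correspond to times $0=v_0<v_1<\dots<v_N$ for $Z$, with $v_i-v_{i-1}\le12\ell$ and $v_N\ge t/4$.

Let $S$ be the first $i$ such that $Z(v_i)<0$, with $S=\infty$ if there is none. Optional stopping of the martingale $1-e^{-2\mu Z(v_i)}$ gives
$$\mathbb E\big[(1-e^{-2\mu Z(v_N)})_+;\,S=\infty\big]\le2\mu y+\mathbb E\big[e^{2\mu|Z(v_S)|}-1;\,S\le N\big]. \tag{5}$$
Given $S=i$ and the earlier values, $|Z(v_i)|$ is a normal variable with nonpositive mean and variance at most $12\ell$, conditioned to be positive. It is therefore stochastically smaller than $\sqrt{12\ell}\,|\xi|$, where $\xi$ is standard normal. As $\mu\sqrt\ell\le\lambda/4$, the right-hand side of (5) is at most $C\mu(y+\sqrt\ell)$.

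Both factors on the left of (5) are nondecreasing functions of the independent increments of $Z$. Moreover, $Z(v_N)\ge\mu t/4$ with probability at least $1/2$. By Harris's inequality, the left-hand side is at least $\frac12(1-e^{-\lambda^2/2})P(S=\infty)$. ∎

The next result bounds the coverage lost through an error of size $d$ at one point.

**Lemma 3.3.** *Let $G$ be a closed $\ell$-dense subset of $[0,1]$, and let $u\in G\cap[a,b]$, where $0\le a\le b\le1$. Let $d\ge0$ be a function of the increments of $\mathbb B$ on $[a,b]$. Put $O=\operatorname{osc}(\mathbb B,[a,b])$ and $w=d+O+\sqrt\ell$. Then*
$$P\big(\|\mathbb B\|_G\le\lambda<|\mathbb B(u)|+d\big)\le C\,\mathbb E(dw^2+w^4). \tag{6}$$
*In particular, if $d$ is constant, this probability is at most $C(d+\sqrt\ell)^3$.*

*Proof.* Condition on the increments on $[a,b]$. If $w>\lambda/4$, the bound $Cw^4$ is trivial, so let $w\le\lambda/4$. The event is then impossible if $a=0$ or $b=1$. By symmetry, it suffices to treat the case $\lambda-d<\mathbb B(u)\le\lambda$.

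Conditionally, $\mathbb B(a)$ is normal, with mean at most $O$ in absolute value and variance
$$v=\frac{a(1-b)}{a+1-b}\le\min(a,1-b).$$
The event confines $\mathbb B(a)$ to an interval of length $d$ at distance at least $\lambda-d-2O\ge\lambda/2$ from that mean. It also forces $\lambda-\mathbb B(a)\le w$ and $\lambda-\mathbb B(b)\le w$.

Given $\mathbb B(a)$ as well, the paths on $[0,a]$ and $[b,1]$ are independent bridges. Apply Lemma 3.2 to $\lambda-\mathbb B(a-\cdot)$ and $\lambda-\mathbb B(b+\cdot)$. The conditional probability is at most
$$Cd\,v^{-1/2}e^{-\lambda^2/(8v)}\,\frac{w^2}{a(1-b)}\le Cdw^2\,v^{-5/2}e^{-\lambda^2/(8v)}\le Cdw^2 .$$
This shows (6). For the last assertion, take $a=b=u$ and recall that a probability is at most one. ∎

Finally, consider nested partitions $\mathcal P_j$ of $[0,1]$ into $2^j$ intervals of length at most $2^{1-j}$, each interval being split in two at the next level. If $I=[a,b]$ is split at $u$, let $\Psi_I$ be the tent function on $I$ with $\Psi_I(u)=1$, and let $\sigma_I^2=(u-a)(b-u)/(b-a)$. Lévy's construction gives the uniformly convergent series
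$$\mathbb B=\sum_I\sigma_I\xi_I\Psi_I,$$
where the $\xi_I$ are independent standard normal variables. The following lemma bounds the coverage gained by deleting some of its terms.

**Lemma 3.4.** *Let the pairs $(\xi_I,\chi_I)$ be independent, with $\chi_I\in\{0,1\}$ possibly depending on $\xi_I$. Put $\pi_I=P(\chi_I=0)$. For any $0<\kappa<1$,*
$$P\Big(\Big\|\sum_I\sigma_I\chi_I\xi_I\Psi_I\Big\|\le\lambda\Big)\le K(\lambda)+C_\kappa\sum_{j\ge0}2^{-3j/2}\sum_{I\in\mathcal P_j}\pi_I^\kappa ,$$
*where $C_\kappa$ depends only on $\kappa$ and $\alpha$.*

*Proof.* Let $Z_j$ be the series with coefficients $\xi_I$ at levels less than $j$ and $\chi_I\xi_I$ at the other levels. Then $Z_j\to\mathbb B$ uniformly, almost surely. So if $\|Z_0\|\le\lambda<\|\mathbb B\|$, there is a $j$ with $\|Z_j\|\le\lambda<\|Z_{j+1}\|$.

On the set $G_j$ of endpoints of $\mathcal P_j$ we have $Z_j=\mathbb B$. Also, $Z_{j+1}$ differs from $Z_j$ only on those $I\in\mathcal P_j$ with $\chi_I=0$. Hence, for one such $I$ and one of its endpoints $u$,
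$$\|\mathbb B\|_{G_j}\le\lambda<|\mathbb B(u)|+d_I,\qquad d_I=\sum_{l\ge j}2^{-l/2}\max_{I'\in\mathcal P_l,\ I'\subseteq I}|\xi_{I'}| .$$
The pair $(\chi_I,d_I)$ is independent of the restriction of $\mathbb B$ to $G_j$. The $L^p$ norm of the maximum of $2^k$ absolute standard normal variables is at most $C_p\sqrt{k+1}$, so that of $d_I$ is at most $C_p2^{-j/2}$. By Lemma 3.3 and Hölder's inequality, the contribution of $I$ is at most
$$C\,\mathbb E\big[(1-\chi_I)(d_I+2^{-j/2})^3\big]\le C_\kappa2^{-3j/2}\pi_I^\kappa .$$
Summing over $I$ and $j$ completes the proof. ∎

## 4. Confidence bands for $F$

We begin with the random Steklov operator.

**Theorem 4.1.** *There are $h_0>0$ and $n_0$, depending only on $\alpha$ and $D$, with the following property. If $F$ satisfies (1), $0<h\le h_0$, and $n\ge n_0$, then*
$$P\Big(\|L_h\hat F_n-F\|>\frac{k_\alpha-c\sqrt h}{\sqrt n}+\frac12\,\omega_2(F;h)+\frac{C\log n}n\Big)\le\alpha . \tag{7}$$

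*Proof.* For small $h$, choose at least $1/(4h)$ nonoverlapping intervals of length $h$ in $[1/4,3/4]$. Let $I$ be one of them and let $[a,b]$ be its image under $F$. Then $h/D\le p\le Dh$, and Lemma 3.1 applies.

Suppose that $E(a,b)$ occurs. By (1), $I$ consists of a central part and two flanks. The central part has length at most $p/(12D)$, and there $\mathbb B\circ F-\lambda\le3\sqrt p$. Each flank has length at least $p/(4D)$, and there $\mathbb B\circ F-\lambda\le-\sqrt p$.

A window of length $2h$ that meets the central part contains a whole flank. Hence the average of $\mathbb B\circ F$ over every such window is at most $\lambda$, and the same is clear for all other windows. Since also $\mathbb B>-\lambda$, we get $\|L_h(\mathbb B\circ F)\|\le\lambda$. The same bound holds when $\|\mathbb B\|\le\lambda$. By disjointness,
$$P(\|L_h(\mathbb B\circ F)\|\le\lambda)\ge K(\lambda)+c'\sqrt h,\qquad\lambda\in\Lambda .$$
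For $\lambda=k_\alpha-c\sqrt h+C/n$, with $c$ small and $C$ large, the right-hand side is at least $1-\alpha+1/n$. The result follows from (2) and (4). ∎

The corresponding half-length in [1, Theorem 4.1] is $\bar k_\alpha/\sqrt n+\omega_2(F;h)/2$, which is smallest as $h\to0$. The negative term in (7) changes that choice. Suppose that $\omega_2(F;h)\le Ah^\beta$ with $1<\beta\le2$, and take for $h$ a small multiple of $(A^2n)^{-1/(2\beta-1)}$. For large $n$, the half-length in (7) is then at most
$$n^{-1/2}\big(k_\alpha-c(A^2n)^{-1/(4\beta-2)}\big).$$

We now construct a band that needs no information on $F$. Put
$$j_0=\lceil16\log_2\log n\rceil,\qquad J=\Big\lfloor\log_2\frac n{\log^4n}\Big\rfloor,\qquad\epsilon_n=\frac{\log^5n}{\sqrt n}.$$
For $j_0\le l\le J$ and $0\le i\le2^l-r$, define
$$z_{l,i}=\sqrt{n2^l}\,\Delta^r_{2^{-l}}F(i2^{-l}),\qquad R_l=2^{-l}\sum_iz_{l,i}^4 .$$
The number $R_l$ measures the roughness of $F$ at scale $2^{-l}$, relative to the sampling noise. Also define
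$$\nu=\frac1{2D}\max_I\max\Big\{2^JF(I),\frac1{2^JF(I)}\Big\}\in(0,\infty],$$
where $I$ runs over the cells of level $J$.

Let $\hat\nu$ be the value of $\nu$ for $\hat F_n$. Take four disjoint subsamples of size $\lfloor n/4\rfloor$, let $\hat z^{(a)}_{l,i}$ be the value of $z_{l,i}$ for the empirical distribution function of the $a$th one, and set
$$\hat R_l=2^{-l}\sum_i\hat z^{(1)}_{l,i}\hat z^{(2)}_{l,i}\hat z^{(3)}_{l,i}\hat z^{(4)}_{l,i}.$$
Given $\tau>0$, let
$$Y_j=\max\Big\{\nu,\ \max_{j\le l\le J}R_l/\tau\Big\},$$
and define $\hat Y_j$ in the same way from $\hat\nu$ and $\hat R_l$. The selected level and critical value are
$$\hat\jmath=\min\{j_0\le j\le J:\ \hat Y_j\le1+j/J\},\qquad\hat\lambda_n=k_\alpha-c_12^{-\hat\jmath/2}+\epsilon_n. \tag{8}$$
If the set in (8) is empty, we put $\hat\jmath=J+1$. At that level, $T_{J+1}$ is understood to be the identity.

**Theorem 4.2.** *There are $M$, $\tau$, $c_1$, and $n_0$, depending only on $\alpha$, $r$, and $D$, such that the following hold.*

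*(a) If $n\ge n_0$, then $\hat\lambda_n\le\bar k_\alpha$, and for every distribution function $F$ on $\mathbb R$,*
$$P\big(\sqrt n\,\|T_{\hat\jmath}\hat F_n-F\|\le\hat\lambda_n\big)\ge1-\alpha+1/n .$$

*(b) Let $1<\beta\le r$ and $A>0$. There is $n_1=n_1(\alpha,r,D,\beta,A)$ such that, if $n\ge n_1$, $F$ satisfies (1), and $\omega_r(F,[0,1];h)\le Ah^\beta$ for all $h>0$, then*
$$P\big(\hat\lambda_n\le k_\alpha-c(A^2n)^{-1/(4\beta-2)}\big)\ge1-1/n .$$

Using the DKW band for $n<n_0$, we obtain a band that is valid for all $F$ and all $n$, and is never longer than the DKW band. The choices of $r$, $D$, and the interval $[0,1]$ determine only the distributions at which the reduction is obtained.

The situation for densities is different. Low [16] showed that valid intervals for a density cannot adapt over Hölder classes. Adaptive bands have therefore been built under further conditions, such as self-similarity (Giné and Nickl [11]), whose constant must be specified (Armstrong [3]). Theorem 4.2 needs no such condition, although the loss is a supremum norm.

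The reason is that Lemma 3.3 converts that loss into a sum of local contributions. This lets us borrow the idea of estimating an integral norm of the bias, which underlies adaptive confidence balls in $L^2$ and $L^p$ [6, 7, 21]. Rule (8) is of Lepski's type [15]. Its slowly increasing threshold confines $\hat\jmath$ to two consecutive levels with high probability.

## 5. Optimality of the bands

The lower bound holds in arbitrarily small neighborhoods of a smooth distribution. Estimators may be randomized and need not be distribution functions.

**Theorem 5.1.** *Let $1<\beta\le r$ and $a>0$. Let $F_0$ be a distribution function with bounded derivatives up to order $r$ on $\mathbb R$. Denote by $\mathcal N$ the set of differentiable distribution functions $F$ such that*
$$|F'-F_0'|\le aF_0',\qquad\omega_r(F-F_0;h)\le ah^\beta,\quad h>0 .$$
*There are $C$ and $n_2$, depending on $\alpha,r,\beta,a$, and $F_0$, such that for $n\ge n_2$ every estimator $\tilde F_n$ satisfies*
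$$\inf_{F\in\mathcal N}P_F\big(\sqrt n\,\|\tilde F_n-F\|\le\lambda\big)\le K(\lambda)+C\gamma_n,\qquad k_\alpha/2\le\lambda\le k_\alpha .$$

Let $\lambda_n$ be the infimum of those $\lambda$ for which some band $\tilde F_n\pm\lambda/\sqrt n$ has coverage at least $1-\alpha$ on $\Sigma(\beta,A,D)$.

**Corollary 5.2.** *Let $1<\beta\le r$. Suppose that, for some $A_0<A$ and $D_0<D$, the class $\Sigma(\beta,A_0,D_0)$ contains a distribution function with bounded derivatives up to order $r$. Then, for large $n$,*
$$c\,n^{-1/(4\beta-2)}\le k_\alpha-\lambda_n\le C\,n^{-1/(4\beta-2)}, \tag{9}$$
*where $c$ and $C$ do not depend on $n$.*

*Proof.* By the two parts of Theorem 4.2, the band centered at $T_{\hat\jmath}\hat F_n$ with half-length $(k_\alpha-c\gamma_n)/\sqrt n$ has coverage at least $1-\alpha$ on $\Sigma(\beta,A,D)$. This gives the first inequality.

Take as $F_0$ the distribution function in the assumption. For small $a$, we have $\mathcal N\subseteq\Sigma(\beta,A,D)$. Since $K'(k_\alpha)>0$, Theorem 5.1 excludes $\lambda=k_\alpha-C'\gamma_n$ for a large $C'$, and hence all smaller values. ∎

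The standard normal distribution satisfies the assumption of Corollary 5.2 once $A$ and $D$ are large enough.

The lower bound also applies to bands of random or variable length, such as those of Dümbgen and Wellner [8]. Suppose that a band is valid on $\mathcal N$ and that, for every $F\in\mathcal N$, its largest half-length is at most $\lambda/\sqrt n$ with probability at least $1-\gamma_n$. Theorem 5.1, applied to the midpoint of the band, gives $\lambda\ge k_\alpha-C\gamma_n$. Thus the order in Theorem 4.2(b) cannot be improved, even when $\beta$ and $A$ are known.

Corollary 5.2 can be restated in terms of sample sizes. By (4), Kolmogorov's exact band for $N$ observations has half-length $k_\alpha/\sqrt N+O(N^{-1}\log N)$. It reaches $\lambda_n/\sqrt n$ when $N-n$ is of order
$$n^{1-1/(4\beta-2)}.$$
For $\beta=2$, it therefore needs on the order of $n^{5/6}$ additional observations. The corresponding deficiency of $\hat F_n$ relative to second-order kernel estimators under quadratic loss is of order $n^{2/3}$ (cf. [5, 10, 20]).

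## 6. Examples

We consider the two distributions used as illustrations in [1].

The Pareto density $a(1+x)^{-a-1}1_{(0,\infty)}(x)$ has a jump at the origin. Its distribution function is nevertheless infinitely differentiable on $[0,1]$, and it satisfies (1) if $D\ge\max(a,2^{a+1}/a)$. Theorem 4.2(b) then applies with $\beta=r$. The relative reduction is at least of order $n^{-1/6}$ for $r=2$ and $n^{-1/14}$ for $r=4$. The exponent can be made as small as desired by increasing $r$.

For a Poisson distribution, some cells of level $J$ contain no observations, so that $\hat\nu=\infty$ and $\hat\jmath=J+1$. The band becomes $\hat F_n\pm(k_\alpha+\epsilon_n)/\sqrt n$, and it is valid by Theorem 4.2(a).

## A. Appendix

In the next two lemmas, "for large $n$" means for $n$ beyond a bound that does not depend on $F$.

**Lemma A.1.** *There are $M$, $0<\tau\le1/3$, and $c_2>0$ such that the following holds for large $n$. If $j_0\le j<J$, $Y_j\le3$, and $\lambda\in\Lambda$, then*
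$$P\Big(\max_{l\in\{j,j+1\}}\sqrt n\,\|T_l\hat F_n-F\|\le\lambda+\epsilon_n\Big)\ge K(\lambda)+c_22^{-j/2}-\frac1n .$$

*Proof.* Put $h=2^{-j}$. Since $Y_j\le3$, each cell of level $l\le J$ has mass between $2^{-l}/(6D)$ and $6D2^{-l}$, and $R_l\le3\tau$ for $j\le l\le J$. Let
$$G_l=[0,F(0)]\cup\{F(i2^{-l}):0\le i\le2^l\}\cup[F(1),1].$$
This set is $6D2^{-l}$-dense, and $G_j\subseteq G_{j+1}$. The middle $2^j$ gaps of $G_{j+1}$ satisfy the assumptions of Lemma 3.1. Therefore,
$$P(\|\mathbb B\|_{G_{j+1}}\le\lambda)\ge K(\lambda)+3c_2\sqrt h, \tag{10}$$
where $c_2>0$ does not depend on $M$ or $\tau$.

For a block $V=[x,y]$ of level $j$, put
$$O_V=\operatorname{osc}(\mathbb B,[F(x),F(y)]),\qquad b_V=\sqrt n\sum_{l=j}^Je_l(V),\qquad d_V=CM^{-2}O_V+C_Mb_V .$$
Both $\log n/\sqrt n$ and $\sqrt n2^{-J}$ are $o(\epsilon_n)$. Outside the exceptional event in (4), Proposition 2.1 thus gives
$$\sqrt n\,\|T_j\hat F_n-F\|_V\le\max_{t\in V\cap2^{-j}\mathbb Z}|\mathbb B(F(t))|+d_V+\epsilon_n. \tag{11}$$
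Off $[0,1]$, the corresponding bound is $\|\mathbb B\|_{G_j}+\epsilon_n$.

Let $\mathcal E_j$ be the event that $\|\mathbb B\|_{G_j}\le\lambda<|\mathbb B(F(t))|+d_V$ for some block $V$ and some $t\in V\cap2^{-j}\mathbb Z$. To bound its probability, note that $\sum_Vn^2e_l(V)^4\le2^{-l}R_l$. Minkowski's inequality gives $\sum_Vb_V^4\le C\tau h$. As there are at most $1/h$ blocks, Hölder's inequality yields
$$\sum_V(hb_V+b_V^3)\le C\tau^{1/4}\sqrt h .$$

Moreover, $\mathbb EO_V^k\le C(Mh)^{k/2}$ for $1\le k\le4$. With $w_V=d_V+O_V+\sqrt{6Dh}$, we obtain
$$\mathbb E(d_Vw_V^2+w_V^4)\le CM^{-2}(Mh)^{3/2}+C_M(hb_V+b_V^3+h^2+b_V^4).$$
Apply Lemma 3.3 to the $M+1$ grid points of each of the $1/(Mh)$ blocks. This gives
$$P(\mathcal E_j)\le\big(CM^{-1/2}+C_M\tau^{1/4}+C_M\sqrt h\big)\sqrt h .$$
Choose first $M$ large and then $\tau$ small. Since $h\le\log^{-16}n$, we get $P(\mathcal E_j)\le c_2\sqrt h$ for large $n$.

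The same argument applies at level $j+1$, because $Y_{j+1}\le Y_j$. Remove $\mathcal E_j$, $\mathcal E_{j+1}$, and the exceptional event in (4) from the event in (10). The conclusion follows from (11). ∎

Define the deterministic level
$$j^*=\min\{j_0\le j\le J:\ Y_j\le1+(j+\tfrac12)/J\},$$
with $j^*=J+1$ if the set is empty.

**Lemma A.2.** *For large $n$ and every $F$, we have $P(\hat\jmath\in\{j^*,j^*+1\})\ge1-1/n$.*

*Proof.* Since $Y_j$ is nonincreasing in $j$, it suffices to show that, with probability at least $1-1/n$,
$$|\min(\hat Y_j,3)-\min(Y_j,3)|\le\frac1{3J},\qquad j_0\le j\le J. \tag{12}$$
We will use $O(n)$ applications of Bernstein's inequality, each failing with probability at most $n^{-3}$.

For a cell $I$ of level $J$, let $x=2^JF(I)$ and $\hat x=2^J\hat F_n(I)$. Since $n2^{-J}\ge\log^4n$, Bernstein's inequality gives $|\hat x-x|\le C(1+x)\log^{-3/2}n$. The function $x\mapsto\min\{3,\max(x,1/x)/(2D)\}$ is Lipschitz on $[0,\infty)$ and constant for $x\ge6D$. Hence
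$$|\min(\hat\nu,3)-\min(\nu,3)|\le C\log^{-3/2}n. \tag{13}$$
If $\nu>3$, this proves (12).

Suppose that $\nu\le3$. Fix $l$ and drop it from the subscripts of $z$. The variable $\hat z_i^{(a)}$ is $\sqrt{n2^l}$ times the subsample mean of a function that is bounded by $2^r$ and vanishes outside $(i2^{-l},(i+r)2^{-l}]$. For a fixed vector $w$ with Euclidean norm $|w|$, the corresponding linear combination of these functions is bounded by $C|w|$ and has second moment at most $C2^{-l}|w|^2$. Bernstein's inequality gives
$$\Big|\sum_iw_i(\hat z_i^{(a)}-z_i)\Big|\le C|w|\sqrt{\log n}. \tag{14}$$
Taking coordinate vectors, we get $|\hat z_i^{(a)}|\le\bar z_i:=|z_i|+C\sqrt{\log n}$ for all $i$ and $a$. Next, write
$$\hat R_l-R_l=2^{-l}\sum_{a=1}^4\sum_iw_i^{(a)}(\hat z_i^{(a)}-z_i),\qquad w_i^{(a)}=z_i^{4-a}\prod_{b<a}\hat z_i^{(b)} .$$
The vector $w^{(a)}$ is independent of the $a$th subsample, so (14) applies conditionally. Furthermore,
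$$|w^{(a)}|\le\Big(\sum_i\bar z_i^6\Big)^{1/2}\le\Big(\sum_i\bar z_i^4\Big)^{3/4}\le C\big(2^l(R_l+\log^2n)\big)^{3/4}.$$
Since $l\ge j_0$, it follows that
$$|\hat R_l-R_l|\le C2^{-l/4}(1+R_l)\log^2n\le C(1+R_l)\log^{-2}n .$$
Thus $\min(\hat R_l/\tau,3)$ and $\min(R_l/\tau,3)$ differ by $O(\log^{-2}n)$. Together with (13), this shows (12). ∎

**Proof of Theorem 4.2.** Take $M$ and $\tau$ from Lemma A.1, and let $c_1=c_2/(2\|K'\|_\Lambda)$. For large $n$, we have $\hat\lambda_n\le k_\alpha+\epsilon_n\le\bar k_\alpha$.

Suppose that $j^*<J$. Apply Lemma A.1 with $j=j^*$ and $\lambda=k_\alpha-c_12^{-j^*/2}$. On the event in Lemma A.2, we have $\lambda+\epsilon_n\le\hat\lambda_n$. The coverage is therefore at least
$$1-\alpha+\tfrac12c_22^{-j^*/2}-2/n\ge1-\alpha+1/n,$$
for large $n$, because $2^{-j^*}\ge1/n$.

Suppose that $j^*\ge J$. On the event in Lemma A.2, $\hat\jmath\in\{J,J+1\}$. If $\hat\jmath=J$, then $\hat\nu\le2$, and Proposition 2.1(b) applied to $\hat F_n$ gives $\|T_J\hat F_n-\hat F_n\|\le C_M2^{-J}$. Both $\sqrt n2^{-J}$ and $2^{-J/2}$ are $o(\epsilon_n)$. By (4), the coverage is at least
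$$K(k_\alpha+\epsilon_n/2)-2/n\ge1-\alpha+1/n$$
for large $n$. This proves (a).

Under the assumptions of (b), we have $\nu\le1/2$ and $R_l^{1/4}\le A\sqrt n\,2^{-l(\beta-1/2)}$. Let $j$ be the least integer such that $A\sqrt n\,2^{-j(\beta-1/2)}\le\tau^{1/4}$. Since $\beta>1$, we have $j_0\le j<J$ for large $n$. Then $Y_j\le1$, so $j^*\le j$. By Lemma A.2, with probability at least $1-1/n$,
$$2^{-\hat\jmath/2}\ge2^{-(j+1)/2}\ge\tfrac12\tau^{1/4}(A^2n)^{-1/(4\beta-2)} .$$
As $\epsilon_n=o(\gamma_n)$, part (b) follows. ∎

**Proof of Theorem 5.1.** We use a bounded prior of Pólya tree type (cf. Lavine [14]) and the convexity argument of Anderson [2]. The constants may now depend on $\beta$, $a$, and $F_0$, and $n$ is large.

*Step 1. The prior.* Let $m=2^p$ be the largest power of two with $m^{\beta-1/2}\le a_0\sqrt n$, where $0<a_0\le1$ is fixed in Step 2. Then $m^{-1/2}$ has the order of $\gamma_n$, and
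$$\varrho:=\sqrt{m/n}\le a_0m^{1-\beta}.$$
Put $\delta=\min(\beta-1,1)/10$. For a level $0\le j<p$, write $i=p-j$ and
$$s_i=2^{(1/4+\delta)i},\qquad t_i=2^{(1/4+2\delta)i},\qquad b_i=\frac{t_i}{\sqrt{n2^{-j}}}=\varrho\,2^{(2\delta-1/4)i}.$$
These choices give
$$\sum_ib_i\le29\varrho,\qquad b_i^2s_i^2=\varrho^22^{6\delta i}\le1,\qquad\frac{\log n}{n2^{-j}}=\varrho^22^{-i}\log n\le s_i^{-2}. \tag{15}$$

For each cell $I$ of level $j<p$, let $Z_I$ have the law $N(0,s_i^2)$ conditioned on $[-t_i,t_i]$, independently over $I$. Put $\theta_I=Z_I/\sqrt{n2^{-j}}$. Let $G$ be the distribution on $(0,1]$ that gives the fraction $(1+\theta_I)/2$ of the mass of $I$ to its left half and is uniform on each cell of level $p$. Its density $g$ is a product of factors $1\pm\theta_I$, one for each level. By (15), $\|g-1\|\le30\varrho$.

*Step 2. Passage to $\mathcal N$.* Let $U_1,\dots,U_n$ be a sample from $G$. Let $W_1,\dots,W_n$ be independent of everything else, with a fixed $C^\infty$ density supported in $[0,1]$. Denote by $\bar G$ and $\bar g$ the distribution function and density of $\bar U_k=U_k+W_k/m \pmod 1$. Convolution on the circle gives
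$$\|(\bar g-1)^{(k)}\|\le C\varrho m^k\quad(0\le k<r),\qquad\|\bar G-G\|\le\frac{60\varrho}m=\frac{60}{\sqrt{nm}}. \tag{16}$$

The variables $X_k=F_0^{-1}(\bar U_k)$ form a sample from $F=\bar G\circ F_0$. By (16) and the chain rule, $|F'-F_0'|\le C\varrho F_0'$ and $\|(F-F_0)^{(r)}\|\le C\varrho m^{r-1}$. Hence
$$\omega_r(F-F_0;h)\le C\varrho h\min\{1,(mh)^{r-1}\}\le C\varrho m^{\beta-1}h^\beta\le Ca_0h^\beta,$$
where $C$ depends only on $r$ and $F_0$. For small $a_0$, every such $F$ belongs to $\mathcal N$.

Put $\tilde G=\tilde F_n\circ F_0^{-1}$ on $(0,1)$. By (16), it suffices to bound, under the joint law of the parameter and the data, the probability of
$$\sqrt n\,\|\tilde G-G\|_{(0,1)}\le\lambda+60m^{-1/2}. \tag{17}$$
From now on, "the data" means all the $U_k$ and $W_k$, together with any randomization used by the estimator.

*Step 3. Linearization.* Let $N_I$ be the number of $U_k$ in $I$, and let $(1+\hat\theta_I)/2$ be the fraction of them in its left half. By Bernstein's inequality, outside an event of probability $1/n$,
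$$\Big|\frac{N_I}n-G(I)\Big|\le C\sqrt{\frac{2^{-j}\log n}n}\quad(j\le p),\qquad|\hat\theta_I-\theta_I|\le C\sqrt{\frac{\log n}{n2^{-j}}}\quad(j<p), \tag{18}$$
for all cells $I$ of level $j$. The second bound follows from the first. By (15), these bounds imply the event
$$\Omega_0=\big\{2^{-j-1}\le N_I/n\le2^{1-j}\ \ (j\le p),\quad|\hat\theta_I|\le\min(C/s_i,\tfrac12)\ \ (j<p)\big\},$$
which depends on the data alone.

On $\Omega_0$, let $\hat G$ be constructed like $G$, with $\hat\theta_I$ in place of $\theta_I$. It is a homeomorphism of $[0,1]$, and the images of the cells of all levels form partitions as in Lemma 3.4. We index their tents $\Psi_I$ and constants $\sigma_I$ by the original cells. For $j<p$, we have $\sigma_I^2=N_I(1-\hat\theta_I^2)/(4n)$.

Replacing $\hat\theta_I$ by $\theta_I$ one level at a time, starting with the coarsest, gives the identity
$$G-\hat G=\sum_{j<p}\ \sum_{I\text{ of level }j}G(I)\,\frac{\theta_I-\hat\theta_I}2\,\Psi_I\circ\hat G .$$
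Indeed, the change at level $j$ vanishes at the endpoints of $I$, is linear in $\hat G$ on each half of $I$, and equals $G(I)(\theta_I-\hat\theta_I)/2$ at the midpoint.

At any point, at most one term of each level is nonzero. Under (18), replacing $G(I)$ by $N_I/n$ therefore yields
$$\Big\|\sqrt n(G-\hat G)\circ\hat G^{-1}-\sum_I\sigma_I\eta_I\Psi_I\Big\|\le\frac{C\log^2n}{\sqrt n},\qquad\eta_I=(\theta_I-\hat\theta_I)\sqrt{\frac{N_I}{1-\hat\theta_I^2}} .$$
Since $\beta>1$, this error is $o(\gamma_n)$. Thus (17) and (18) imply
$$\Big\|\sum_I\sigma_I\eta_I\Psi_I-f\Big\|_{(0,1)}\le\lambda':=\lambda+C\gamma_n, \tag{19}$$
where $f$ is a function determined by the data. Note that $\lambda'\in\Lambda$.

*Step 4. The posterior.* The likelihood factorizes over the cells, so the $\eta_I$ are independent given the data. Each has a density $e^{-\psi_I}$ on a compact interval. At the point corresponding to the parameter value $\theta$,
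$$\psi_I''=(1-\hat\theta_I^2)\Big(\frac{1+\theta^2-2\theta\hat\theta_I}{(1-\theta^2)^2}+\frac{n2^{-j}}{N_Is_i^2}\Big).$$
By (15), on $\Omega_0$ we have $|\psi_I''-1|\le v_i:=Cs_i^{-2}$. Choose a constant $i_0$ such that $v_i\le1/2$ and $t_i\ge4(i+2)$ for $i\ge i_0$.

For $i\ge i_0$, let $\mu_I$ minimize $\psi_I$ on its interval. Call $I$ *regular* if $i\ge i_0$ and $\mu_I$ is at distance at least $i$ from both endpoints. In that case $\psi_I'(\mu_I)=0$, and the bounds on $\psi_I''$ give
$$e^{-\psi_I(\mu_I+y)}\ge\sqrt{1-v_i}\,e^{-v_ii^2/2}\,\frac{e^{-y^2/2}}{\sqrt{2\pi}},\qquad|y|\le i. \tag{20}$$
Let $1-\pi_I$ be the integral of the right-hand side over $[-i,i]$. Then $\pi_I\le Ci^2s_i^{-2}$. For cells that are not regular, put $\pi_I=1$.

We next show that irregular cells are rare. For $i\ge i_0$, we have $(y-\mu_I)\psi_I'(y)\ge(y-\mu_I)^2/2$ on the whole interval, even when $\mu_I$ is an endpoint. Integration by parts shows that the posterior mean of the left-hand side is at most one. Hence $|\eta_I-\mu_I|\le2$ with posterior probability at least $1/2$.

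On $\Omega_0$, the variable $Z_I$ is an affine function of $\eta_I$ with slope at most $2$. So if $I$ is not regular, then $|Z_I|\ge t_i-2(i+2)\ge t_i/2$ with posterior probability at least $1/2$. Averaging over the data,
$$P(\Omega_0,\ I\text{ is not regular})\le2P(|Z_I|\ge t_i/2)\le C\exp(-2^{2\delta i}/8).$$
After enlarging $C$ to cover $i<i_0$, we conclude that
$$\mathbb E(\pi_I;\,\Omega_0)\le Ci^2s_i^{-2},\qquad1\le i\le p. \tag{21}$$

*Step 5. Conclusion.* Fix data in $\Omega_0$. By (20), the $\eta_I$ can be generated independently as follows. With probability $1-\pi_I$, set $\eta_I=\mu_I+\zeta_I$, where $\zeta_I$ is standard normal conditioned on $[-i,i]$. Otherwise, draw $\eta_I$ from the remaining part of its law and set $\zeta_I=0$.

Condition on the set of cells for which the second alternative occurs, and on their values $\eta_I$. Then (19) takes the form $\zeta\in\mathcal A_{f_1}$ for a fixed function $f_1$, where
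$$\mathcal A_{f_1}=\Big\{\zeta:\ \Big\|\sum_I\sigma_I\zeta_I\Psi_I-f_1\Big\|_{(0,1)}\le\lambda'\Big\}.$$
The remaining coordinates of $\zeta$ have an even log-concave density. By Prékopa's theorem [19], their law $Q$ satisfies $Q(\frac12\mathcal A+\frac12\mathcal A')\ge\sqrt{Q(\mathcal A)Q(\mathcal A')}$ for convex sets $\mathcal A$ and $\mathcal A'$. Since $\frac12\mathcal A_{f_1}+\frac12(-\mathcal A_{f_1})\subseteq\mathcal A_0$, we get $Q(\mathcal A_{f_1})\le Q(\mathcal A_0)$. The posterior probability of (19) is thus at most that of $\zeta\in\mathcal A_0$.

Given the data, $\zeta_I$ has the law of $\chi_I\xi_I$, where $\xi_I$ is standard normal and $\chi_I$ is the product of $1_{\{|\xi_I|\le i\}}$ and an independent Bernoulli variable, with $P(\chi_I=0)=\pi_I$. Put $\chi_I=0$ at all levels $j\ge p$, and apply Lemma 3.4 with $\kappa=1/(1+\delta)$.

Now average over the data, using (21) and Jensen's inequality. The probability of (17) is at most
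$$\frac1n+K(\lambda')+C\sum_{j\ge p}2^{-j/2}+\frac C{\sqrt m}\sum_{i\ge1}i^2\,2^{i/2}\,2^{-\kappa(1/2+2\delta)i}.$$
The last series converges, because $\kappa(\frac12+2\delta)>\frac12$. The whole expression is therefore at most $K(\lambda)+C\gamma_n$. An infimum over $\mathcal N$ does not exceed an average under the prior, and the proof is complete. ∎

## References

[1] Adell, J.A., Alcalá, J.T., and Sangüesa, C. (2026). Explicit confidence bands and intervals for distribution functions and their derivatives via random Weierstrass-type operators. arXiv:2606.24345.

[2] Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[3] Armstrong, T.B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli* **27** 1348–1370.

[4] Asmussen, S., Glynn, P., and Pitman, J. (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* **5** 875–896.

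[5] Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* **68** 326–328.

[6] Cai, T.T. and Low, M.G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

[7] Carpentier, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Stat.* **7** 2875–2923.

[8] Dümbgen, L. and Wellner, J.A. (2023). A new approach to tests and confidence bands for distribution functions. *Ann. Statist.* **51** 260–289.

[9] Dvoretzky, A., Kiefer, J., and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

[10] Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statist. Neerlandica* **37** 73–83.

[11] Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

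[12] Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5** 1–31.

[13] Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[14] Lavine, M. (1992). Some aspects of Polya tree distributions for statistical modelling. *Ann. Statist.* **20** 1222–1235.

[15] Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[16] Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

[17] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[18] Millar, P.W. (1979). Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. Verw. Gebiete* **48** 233–252.

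[19] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[20] Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.* **8** 116–119.

[21] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

[22] Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. in Appl. Probab.* **11** 701–719.

[23] Wang, J., Cheng, F., and Yang, L. (2013). Smooth simultaneous confidence bands for cumulative distribution functions. *J. Nonparametr. Stat.* **25** 395–407.
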